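# The Cost of Combining Several Treatment Histories in Longitudinal Path-Specific Effects: An Exact Overlap Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** With repeated treatments, a path-specific effect may assign $S+1$ different treatment histories to its intermediate variables and outcome. We ask how $S$ affects the precision with which the effect can be estimated. Suppose the outcome is bounded, each of these histories has probability at least $\eta$ given all baseline and intermediate variables, and their cumulative treatment probabilities are bounded below. We show that the $p$th moment of the path-specific weight is bounded uniformly in the number of treatments and intermediate variables if and only if $1-1/p<\alpha_S(\eta)$, where $\alpha_S(\eta)$ is the smallest zero of a Krawtchouk polynomial of degree $S$. The nonparametric efficiency bound is uniformly bounded if and only if $\alpha_S(\eta)>1/2$. When only the outcome law is unknown, the worst-case minimax rate is $n^{-\min\{\alpha_S(\eta),1/2\}+o(1)}$. The lower bound also applies when all nuisance functions are unknown. For fixed $S$, $\alpha_S(\eta)\sim(S+1)S^{S+1}\eta^S$ as $\eta\to0$, so each additional history costs another power of $\eta$ in the exponent of the rate.

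**Keywords:** Causal mediation analysis; Edge g-formula; Efficiency bound; Minimax rate; Positivity; Reverse Hölder inequality.

## 1. Introduction

Longitudinal studies allow investigators to ask when an exposure matters and through which variables it acts. One might let sustained smoking act on body mass index, let only early smoking act on cholesterol, and hold the remaining mechanisms at never smoking. Such a question defines a path-specific effect (PSE) that combines three treatment histories. Under suitable causal assumptions it is identified by the edge g-formula (Avin et al., 2005; Shpitser and Tchetgen Tchetgen, 2016).

Efficient estimation was developed for one treatment by Tchetgen Tchetgen and Shpitser (2012), Miles et al. (2020) and Zhou (2022), and for longitudinal interventional effects by Díaz et al. (2023). Ou, He and Nabi (2026) treat the edge g-formula with repeated treatments and arbitrary node-wise assignments. They introduce the number $S$ of assigned histories other than that of the outcome, and show that it organizes the robustness of their density-based estimator. Their asymptotic theory holds the number of variables fixed and bounds the treatment-history regressions away from zero. Their weights are products over the intermediate variables, so bounding each factor separately gives constants that grow exponentially with the length of the study.

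Another line of work concerns overlap. Khan and Tamer (2010) and Ma and Wang (2020) study the slow rates that arise when propensity scores approach zero. D'Amour et al. (2021) show that strict overlap limits the total discrepancy between treatment groups in any dimension. McClean and Díaz (2025) distinguish overlap of time-varying covariates from treatment positivity, and Linden (2026) examines unstable mediation weights by simulation. These results do not determine what strict overlap implies for a law assembled from the conditional laws of several treatment groups.

This paper makes three contributions. *First*, for every $S$ and overlap level $\eta$, and with cumulative treatment probabilities bounded below, we find exactly which moments of the weight remain bounded as the study lengthens. The answer is an exponent $\alpha_S(\eta)$ defined by a polynomial equation.

*Second*, for bounded outcomes, we show that this exponent decides whether the efficiency bound stays bounded. It also gives the worst-case minimax rate when only the outcome law is unknown. For small $\eta$ it has order $\eta^S$. Combining three histories can therefore be much harder than combining any two of them.

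*Third*, we solve the underlying extremal problem, which concerns a vector martingale with one coordinate held fixed at each step. Proving a martingale inequality through a special concave function is the method of Burkholder (1984), and reverse Hölder inequalities for likelihood-ratio martingales are classical (Kazamaki, 1994). For $S=1$ the process is a zigzag martingale (Burkholder, 1981), and we include that case for comparison. Our subject is $S\ge2$, where concavity is needed on whole hyperplanes. We construct the function and verify it by an argument modeled on the transport proofs of Cordero-Erausquin et al. (2004). The matching examples are self-similar, in the spirit of the staircase constructions of Faraco (2003).

Section 2 gives the target and the overlap conditions, and Section 3 the martingale representation. Section 4 states the main results, which rest on two constructions in Section 5. Section 6 gives numerical values and Section 7 discusses limitations. All proofs are in the Supplementary Materials.

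## 2. Target parameter and overlap conditions

We use the data structure of Ou et al. (2026). There are $n$ independent copies of
$$O=(C,A_1,X_{1,1},\dots,X_{1,R_1},\dots,A_K,X_{K,1},\dots,X_{K,R_K},Y)\sim P,$$
with binary treatments, Euclidean baseline and intermediate variables, and $Y\in[0,1]$. Write $\mathbf A_k=(A_1,\dots,A_k)$, and let $\mathbb X$ collect the intermediate variables.

An assignment map $\tau$ gives each $X_{k,r}$ a history $\mathbf a_{X_{k,r}}\in\{0,1\}^k$ and gives $Y$ a history $\mathbf a_Y\in\{0,1\}^K$. We regard $K$ and the $R_k$ as part of $\tau$. Fix a smallest collection $\mathbf a^{(0)}=\mathbf a_Y,\mathbf a^{(1)},\dots,\mathbf a^{(S)}$ of full-length vectors such that every assignment is a prefix of one of them. Give each variable the index of one such vector as its *class*. Throughout, $S\ge1$ is fixed and $d=S+1$.

Let $Q$ be the law of $(C,\mathbb X)$ that draws $C$ from $P$, and then draws each $X_{k,r}$ from its conditional law $f_{k,r}$ given $C$, the earlier intermediate variables and $\mathbf A_k=\mathbf a_{X_{k,r}}$. The edge g-formula is
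$$\psi(P)=E_Q\{E(Y\mid \mathbf A_K=\mathbf a_Y,C,\mathbb X)\}.$$
Under consistency, positivity, edge consistency and independent structural errors, it equals the path-specific mean (Ou et al., 2026, Lemma 1). Our results concern this observed-data functional.

Let $\bar\pi_k(\mathbf a)=\prod_{j\le k}P(A_j=a_j\mid \mathbf A_{j-1}=\mathbf a[1:j-1],C,\text{intermediates before }A_j)$. For constants $0<\eta<1/d$ and $0<\delta\le1/d$, we assume that almost surely, for $s=0,\dots,S$,

* **(O1)** $P(\mathbf A_K=\mathbf a^{(s)}\mid C,\mathbb X)\ge\eta$;
* **(O2)** $\bar\pi_K(\mathbf a^{(s)})\ge\delta$.

Condition (O1) is strict overlap for the last treatment-history regression. Condition (O2) bounds by $1/\delta$ the weight for the mean under any single history $\mathbf a^{(s)}$. Any instability found below is thus due to combining histories.

We call the law of $(C,\mathbf A_K,\mathbb X)$ the *design*, and write $\mathcal D(\tau)$ for the set of designs satisfying (O1) and (O2).

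Lower bounds require the classes to recur. Let $k_0$ be the first occasion at which the prefixes $\mathbf a^{(s)}[1:k_0]$ are all distinct. A *round* is a stretch of consecutive intermediate variables after $A_{k_0}$ that contains every class. Let $L(\tau)$ be the largest number of disjoint rounds. In the smoking example, $S=2$ and the histories are $(0,\dots,0)$, $(1,0,\dots,0)$ and $(1,\dots,1)$. If a variable of each class is measured at every visit, then $L(\tau)=K-1$.

## 3. Martingale representation of the weights

For a variable $V$ of class $s$ in the block following $A_k$, including $V=Y$, the weight of Ou et al. (2026) is
$$W_V=\frac{\mathbb I\{\mathbf A_k=\mathbf a^{(s)}[1:k]\}}{\bar\pi_k(\mathbf a^{(s)})}\prod_{X_{j,q}\prec V}\frac{f_{j,q}(X_{j,q}\mid \mathbf a_{X_{j,q}},\text{past})}{f_{j,q}(X_{j,q}\mid \mathbf a^{(s)}[1:j],\text{past})}.$$

Number the treatments and intermediate variables in temporal order as *stages* $i=1,\dots,J$. Let $k(i)$ be the number of treatments through stage $i$, with $k(0)=0$. Let $\mathcal F_i$ be generated by $C$ and the intermediate variables through stage $i$. At an intermediate stage, write $s(i)$ for the class and $W_i$ for the weight.

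Put $\mu_J=E(Y\mid\mathbf A_K=\mathbf a_Y,C,\mathbb X)$ and $\mu_i=E_Q(\mu_J\mid\mathcal F_i)$. By Theorem 1 of Ou et al. (2026), the nonparametric efficient influence function is
$$\Phi=\mu_0-\psi+\sum_{i\ \mathrm{intermediate}}W_i(\mu_i-\mu_{i-1})+W_Y(Y-\mu_J).\tag{1}$$

Let $m_i^s$ count the vectors $\mathbf a^{(u)}$ that agree with $\mathbf a^{(s)}$ in their first $k(i)$ entries. Define
$$g_i^s=P\{\mathbf A_{k(i)}=\mathbf a^{(s)}[1:k(i)]\mid\mathcal F_i\},\qquad D_i=\prod_{\substack{j\le i\\ j\ \mathrm{intermediate}}}\frac{g_j^{s(j)}}{g_{j-1}^{s(j)}},\qquad Z_i^s=\frac{g_i^s}{m_i^sD_i}.$$
Up to the counts $m_i^s$, the vector $Z_i=(Z_i^0,\dots,Z_i^S)$ lists the reciprocal weights of the $d$ classes. For $z\in(0,\infty)^d$, write $|z|=\sum_sz_s$, and let
$$\mathcal C_\eta=\{z\in(0,\infty)^d:\ z_s\ge\eta|z|\text{ for all }s\}.$$

**Lemma 1.** *Under (O1) and (O2):*

1. *$D$ is a $P$-martingale and $D_J=dQ/dP$. On the events in their indicators, $W_i=D_i/g_i^{s(i)}$ and $W_Y=D_J/g_J^0$.*
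2. *$Z_0=(1/d,\dots,1/d)$, $Z_i\in\mathcal C_\eta$ and $|Z_i|\le1/D_i$.*
3. *At an intermediate stage, $E_Q(Z_i\mid\mathcal F_{i-1})=Z_{i-1}$ and $Z_i^{s(i)}=Z_{i-1}^{s(i)}$.*
4. *The sum of $\|\log Z_i-\log Z_{i-1}\|_1$ over treatment stages is at most $d\log(d/\delta)$.*

Large weights occur when $Z$ approaches the origin. We must therefore find how likely this is for a martingale that stays in a cone and freezes one coordinate at each step.

## 4. Moments, efficiency bounds and minimax rates

Define the polynomial
$$\kappa_S(x;\eta)=\sum_{k=0}^S(S+1-k)\binom xk\Bigl(-\frac1{S\eta}\Bigr)^k.\tag{2}$$
It equals $(S+1)\,{}_2F_1(-S,-x;-S-1;1/(S\eta))$, a multiple of the Krawtchouk polynomial of degree $S$ with parameters $S\eta$ and $S+1$. It is positive for $x\le0$.

**Lemma 2.** *For $0<\eta<1/d$, $\kappa_S(\cdot\,;\eta)$ has exactly one zero $\alpha_S(\eta)$ in $(0,1)$, where it changes sign from positive to negative. The function $\alpha_S$ is continuous and strictly increasing, with range $(0,1)$. For fixed $S$,*
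$$\alpha_S(\eta)\sim(S+1)S^{S+1}\eta^S\qquad(\eta\to0).$$

The first two cases are
$$\alpha_1(\eta)=2\eta,\qquad \alpha_2(\eta)=\tfrac12\Bigl\{1+8\eta-\sqrt{1+16\eta-32\eta^2}\Bigr\}.$$
Suprema over $\tau$ below range over all maps with the given $S$, with any numbers of treatments and intermediate variables.

**Theorem 1 (Moments of the weight).** *For $p>1$,*
$$\sup_\tau\ \sup_{\mathcal D(\tau)}E(W_Y^p)<\infty\quad\text{if and only if}\quad1-\frac1p<\alpha_S(\eta).$$
*If $1-1/p\ge\alpha_S(\eta)$, the inner supremum diverges along every sequence of maps with $L(\tau)\to\infty$, even over designs whose intermediate variables take at most two values.*

The critical moment does not depend on $\delta$. The next result controls the whole influence function (1), although its number of terms is unbounded.

**Corollary 1 (Efficiency bound).** *Let $\eta_S^*$ be the unique solution of $\kappa_S(1/2;\eta)=0$ in $(0,1/d)$. The efficiency bound $E(\Phi^2)$ is bounded uniformly over maps $\tau$, designs in $\mathcal D(\tau)$ and outcome laws on $[0,1]$ if and only if $\eta>\eta_S^*$. In particular, $\eta_2^*=(2+\sqrt{10})/24$.*

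To describe what happens below the threshold, define
$$\mathcal R_n(\tau)=\sup_{\mathcal D(\tau)}\ \inf_{\widehat\psi}\ \sup_{P_{Y\mid C,\mathbf A_K,\mathbb X}}E|\widehat\psi-\psi(P)|,$$
where the outcome laws are supported on $[0,1]$. The estimator may use the design. This isolates the cost of overlap from that of learning the weights, and any lower bound also holds when the design is unknown.

**Theorem 2 (Minimax rate).** *The following hold for all $n\ge2$, with positive constants $c,c'$ that depend only on $(S,\eta,\delta,\alpha)$.*

1. *If $0<\alpha<\alpha_S(\eta)$ and $\alpha\le1/2$, the sample mean of $\min(W_Y,n^{1-\alpha})\,Y$ has risk at most $cn^{-\alpha}$, for every $\tau$ and every design in $\mathcal D(\tau)$.*
2. *If $\alpha>\alpha_S(\eta)$, then $\mathcal R_n(\tau)\ge cn^{-\alpha}$ for every $\tau$ with $L(\tau)\ge c'\log n$.*

*Moreover,*
$$\sup_\tau\mathcal R_n(\tau)=n^{-\min\{\alpha_S(\eta),\,1/2\}+o(1)}.$$

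Logarithmically many rounds thus suffice to approach the worst case. When $\alpha_S(\eta)<1/2$, the slow rate passes to the contrast between $\psi$ and the mean under any single $\mathbf a^{(s)}$, because (O2) makes that mean root-$n$ estimable for a known design.

## 5. Concave functions and least favorable designs

Both directions of Theorem 1 use the same change of variables. Fix $\alpha\in(0,1)$. For $\zeta\in\mathbb R^d$ with $\bar\zeta=\max_s\zeta_s>0$, define
$$z_s(\zeta)=\int_0^{1/\bar\zeta}t^{-\alpha}\prod_{u\ne s}(1-t\zeta_u)\,dt,\qquad
G(\zeta)=\frac{\bar\zeta^{\,\alpha}}\alpha+\int_0^{1/\bar\zeta}t^{-\alpha-1}\Bigl\{1-\prod_u(1-t\zeta_u)\Bigr\}dt.\tag{3}$$
These functions are homogeneous of degrees $\alpha-1$ and $\alpha$. Integration by parts gives
$$\alpha G(\zeta)=\zeta\cdot z(\zeta)=-\int_0^{1/\bar\zeta}t^{-\alpha}\frac{d}{dt}\prod_u(1-t\zeta_u)\,dt.\tag{4}$$
A *slice* is a set of the form $\{z\in(0,\infty)^d:z_s=c\}$.

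**Proposition 1.** *The map $\zeta\mapsto z(\zeta)$ is onto $(0,\infty)^d$, and*
$$U\{z(\zeta)\}=(1-\alpha)G(\zeta)$$
*defines a symmetric, locally Lipschitz function. It is homogeneous of degree $-\alpha/(1-\alpha)$ and concave on every slice. If $\alpha<\alpha_S(\eta)$, then $U>0$ on $\mathcal C_\eta$.*

By Lemma 1, the $Q$-mean of $U(Z_i)$ cannot increase at an intermediate stage, whatever its class. This gives the upper bounds.

For the converse, suppose $\zeta_s$ changes while $\bar\zeta$ stays fixed. Then $z_s$ does not move, and both $z$ and $G$ change affinely. Such steps lose nothing in Jensen's inequality, and the following designs are built from a discrete version of them.

**Proposition 2.** *Let $\eta<\eta'<1/d$, $\alpha'=\alpha_S(\eta')$ and $\varepsilon>0$. There is an $h\in(0,1)$ with the following property. Whenever $1\le L\le L(\tau)$, there are a design in $\mathcal D(\tau)$ with binary or constant intermediate variables, and a function $\sigma$ of $\mathbb X$ with values in $\{1,\dots,L\}$, such that*
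$$Q(\sigma\ge l)\ge(1-h)^{(\alpha'+\varepsilon)(l-1)}\quad(1\le l\le L),\qquad D_J\ge c(\eta')(1-h)^{-(1-\alpha')\sigma}.\tag{5}$$
*The constant $c(\eta')>0$ depends only on $S$ and $\eta'$, and is continuous in $\eta'$.*

Under $Q$, each class in this design carries a binary state. In every round that state is redrawn with probability $h$, and a redrawn state is "low" with probability $S\eta'$. The process stops once at least $S$ of the $S+1$ states are low. As $h\to0$ it becomes a stopped Ehrenfest urn. The spectral theory of that urn is governed by Krawtchouk polynomials (Karlin and McGregor, 1965), which explains the form of (2). The need for $S$ simultaneous low states explains the order $\eta^S$.

## 6. Numerical illustration

Table 1 gives numerical zeros of (2). Since $\eta$ cannot exceed $1/(S+1)$, the first row compares the exponents at half of the largest possible overlap.

**Table 1.** The exponent $\alpha_S(\eta)$ and the threshold $\eta_S^*$.

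| | $S=1$ | $S=2$ | $S=3$ | $S=4$ |
|---|---|---|---|---|
| $\alpha_S$ at $\eta=1/\{2(S+1)\}$ | 0.500 | 0.333 | 0.224 | 0.149 |
| $\alpha_S$ at $\eta=0.05$ | 0.100 | 0.044 | 0.025 | 0.017 |
| $\alpha_S$ at $\eta=0.01$ | 0.020 | 0.0022 | 0.00030 | 0.000046 |
| $\eta_S^*$ | 0.250 | 0.215 | 0.181 | 0.155 |

In the smoking example, (O1) guarantees an efficiency bound that does not grow with the number of visits only if $\eta$ exceeds about $0.215$. Three equally likely histories that are unrelated to all other variables would each have probability $1/3$.

## 7. Discussion

The number of assigned histories affects the difficulty of a longitudinal PSE as well as the robustness of its estimators. Under (O1) and (O2), this dependence is captured exactly by $\alpha_S(\eta)$. The lower bound holds with every treatment and intermediate-variable law known. Better estimation of the treatment-history regressions, including the pooling suggested by Ou et al. (2026), therefore cannot remove this source of instability. Avoiding it requires further restrictions on the model or a different target.

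These are worst-case statements, and a particular study may behave much better. The upper bound in Theorem 2 uses the true weight, so estimating the design would add a separate error. We have not determined the subpolynomial factor in the minimax rate, or the exponent when (O2) is dropped.

## References

Avin, C., Shpitser, I. and Pearl, J. (2005). Identifiability of path-specific effects. *Proceedings of IJCAI*, 357–363.

Burkholder, D. L. (1981). A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional. *Annals of Probability* **9**, 997–1011.

Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability* **12**, 647–702.

Cordero-Erausquin, D., Nazaret, B. and Villani, C. (2004). A mass-transportation approach to sharp Sobolev and Gagliardo–Nirenberg inequalities. *Advances in Mathematics* **182**, 307–332.

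Dacorogna, B. (2008). *Direct Methods in the Calculus of Variations*, 2nd edition. Springer.

D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics* **221**, 644–654.

Díaz, I., Williams, N. and Rudolph, K. E. (2023). Efficient and flexible mediation analysis with time-varying mediators, treatments, and confounders. *Journal of Causal Inference* **11**, 20220077.

Faraco, D. (2003). Milton's conjecture on the regularity of solutions to isotropic equations. *Annales de l'Institut Henri Poincaré C* **20**, 889–909.

Karlin, S. and McGregor, J. (1965). Ehrenfest urn models. *Journal of Applied Probability* **2**, 352–376.

Kazamaki, N. (1994). *Continuous Exponential Martingales and BMO*. Springer.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* **78**, 2021–2042.

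Kulpa, W. (1997). The Poincaré–Miranda theorem. *American Mathematical Monthly* **104**, 545–550.

Linden, A. (2026). Ratio-of-mediator-probability weighting for causal mediation analysis: estimation, extensions, and practical guidance. arXiv:2611.13206.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *Journal of the American Statistical Association* **115**, 1851–1860.

McClean, A. and Díaz, I. (2025). Propensity score weighting across counterfactual worlds: longitudinal effects under positivity violations. arXiv:2507.10774.

Miles, C. H., Shpitser, I., Kanki, P., Meloni, S. and Tchetgen Tchetgen, E. J. (2020). On semiparametric estimation of a path-specific effect in the presence of mediator-outcome confounding. *Biometrika* **107**, 159–172.

Ou, X., He, X. and Nabi, R. (2026). Inference for causal path-specific effects in longitudinal studies with repeated treatments and multiple mediators. arXiv:2610.34349.

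Shpitser, I. and Tchetgen Tchetgen, E. J. (2016). Causal inference with a graphical hierarchy of interventions. *Annals of Statistics* **44**, 2433–2466.

Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis. *Annals of Statistics* **40**, 1816–1845.

Zhou, X. (2022). Semiparametric estimation for causal mediation analysis with multiple causally ordered mediators. *Journal of the Royal Statistical Society, Series B* **84**, 794–821.

---

# Supplementary Materials

Appendix S1 proves the two lemmas. Appendices S2 and S3 prove the two propositions, and Appendix S4 deduces the main results.

## S1. Preliminary results

### Proof of Lemma 1

The event defining $g_i^s$ contains $m_i^s$ of the disjoint events $\{\mathbf A_K=\mathbf a^{(u)}\}$. Hence (O1) gives $g_i^s\ge m_i^s\eta$. Distinct prefixes define disjoint events, so $\sum_sg_i^s/m_i^s\le1$. Since $g_0^s=1$ and $m_0^s=d$, part 2 follows. For a fixed $\tau$, all of $g$, $D$ and $Z$ are bounded away from zero and infinity.

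At an intermediate stage, $E(g_i^s\mid\mathcal F_{i-1})=g_{i-1}^s$. By Bayes' rule, $g_i^s/g_{i-1}^s$ is the density of the new variable given $\mathcal F_{i-1}$ and the prefix of $\mathbf a^{(s)}$, relative to its law given $\mathcal F_{i-1}$ alone. Thus $D$ is a $P$-martingale with $D_J=dQ/dP$.

At a treatment stage, $\mathcal F_i=\mathcal F_{i-1}$ and $g_i^s/g_{i-1}^s$ is the corresponding factor of $\bar\pi_K(\mathbf a^{(s)})$. Therefore
$$g_i^s=\bar\pi_{k(i)}(\mathbf a^{(s)})\prod_{j\le i,\ j\ \mathrm{intermediate}}g_j^s/g_{j-1}^s.$$
Dividing $D_i$ by this expression gives the weights in part 1.

At an intermediate stage,
$$E_Q(Z_i^s\mid\mathcal F_{i-1})=E\Bigl(\frac{D_i}{D_{i-1}}\,\frac{g_i^s}{m_i^sD_i}\Bigm|\mathcal F_{i-1}\Bigr)=Z_{i-1}^s,$$
and $Z^{s(i)}$ is unchanged by the definition of $D_i$. This is part 3.

At a treatment stage, $Z^s$ is multiplied by a factor of $\bar\pi_K(\mathbf a^{(s)})$ and by $m_{i-1}^s/m_i^s\ge1$. The absolute logarithms of these factors sum to at most $\log(1/\delta)+\log d$, which proves part 4. ∎

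### Proof of Lemma 2

Let $0<\eta\le1/d$, $\Lambda=1/(S\eta)-1$ and
$$\varphi(t)=(1-t)(1+\Lambda t)^S=\sum_{k=0}^S\binom Sk(S\eta)^{-k}t^k(1-t)^{d-k}.$$
For $0<\alpha<1$, the integral $-\int_0^1t^{-\alpha}\{t^k(1-t)^{d-k}\}'dt$ equals $d\,B(1-\alpha,d)$ if $k=0$, and $-\alpha B(k-\alpha,d-k+1)$ if $1\le k\le S$. Here $B$ is the beta function. For $k\ge1$,
$$-\frac{\alpha\,\Gamma(k-\alpha)}{k!\,\Gamma(1-\alpha)}=(-1)^k\binom\alpha k.$$
Together with (4), this gives
$$\alpha G(1,-\Lambda,\dots,-\Lambda)=-\int_0^1t^{-\alpha}\varphi'(t)\,dt=\frac{S!\,\Gamma(1-\alpha)}{\Gamma(d+1-\alpha)}\,\kappa_S(\alpha;\eta).\tag{S1}$$

Now $\varphi'(t)=(1+\Lambda t)^{S-1}(S\Lambda-1-d\Lambda t)$. If $\eta<1/d$, then $S\Lambda>1$, so $\varphi'$ changes sign once, from positive to negative, at some $t_0\in(0,1)$. Hence $\int_0^1(t_0/t)^\alpha\varphi'(t)\,dt$ is strictly increasing in $\alpha$. It equals $-1$ at $\alpha=0$ and tends to infinity as $\alpha\uparrow1$. This proves existence, uniqueness and the sign change.

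For $x\in(0,1)$, write
$$\kappa_S(x;\eta)=d-\sum_{k=1}^S(d-k)\,b_k(x)(S\eta)^{-k},\qquad b_k(x)=\frac{x(1-x)\cdots(k-1-x)}{k!}>0.$$
This is continuous and strictly increasing in $\eta$, and tends to $-\infty$ as $\eta\downarrow0$. It is positive at $\eta=1/d$ by (S1), since then $\varphi'<0$ on $(0,1)$. So $\alpha_S$ is an increasing bijection from $(0,1/d)$ onto $(0,1)$, and is therefore continuous.

As $\eta\to0$, $\alpha_S\to0$ and $b_k(\alpha_S)\sim\alpha_S/k$. The term $k=S$ dominates the sum, so $\alpha_S\sim dS(S\eta)^S$. ∎

We record one consequence. If $\alpha=\alpha_S(\eta)$ and $\zeta=(1,-\Lambda,\dots,-\Lambda)$, then (S1) and (4) give $G(\zeta)=0$ and $z_0(\zeta)=S\Lambda z_1(\zeta)$. That is,
$$G(\zeta)=0\quad\text{and}\quad z(\zeta)\propto(1-S\eta,\eta,\dots,\eta).\tag{S2}$$

## S2. Proof of Proposition 1

**Step 1: a tangent inequality.** We show that if $z_s(\zeta)=z_s(\omega)$ for some $s$, then
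$$(\omega-\zeta)\cdot z(\omega)\ge G(\omega)-G(\zeta).\tag{S3}$$

Put $\nu=S+2-\alpha$ and $w_\zeta(x)=x^{-\nu}\prod_u(x-\zeta_u)$. Substituting $x=1/t$ in (3) gives
$$z_u(\zeta)=\int_{\bar\zeta}^\infty\frac{w_\zeta(x)}{x-\zeta_u}\,dx,\qquad\int_{\bar\zeta}^Rw_\zeta(x)\,dx=\frac{R^\alpha}\alpha-G(\zeta)+o(1)\quad(R\to\infty).\tag{S4}$$

For $y>\bar\omega$, define $x=x(y)>\bar\zeta$ by
$$\int_x^\infty\frac{w_\zeta(v)}{v-\zeta_s}\,dv=\int_y^\infty\frac{w_\omega(v)}{v-\omega_s}\,dv.$$
The integrands are positive and continuous on $(\bar\zeta,\infty)$ and $(\bar\omega,\infty)$, and they have the same total mass. So $x(\cdot)$ is an increasing $C^1$ bijection between these half-lines. The two sides equal $x^{\alpha-1}\{1+O(1/x)\}/(1-\alpha)$ and $y^{\alpha-1}\{1+O(1/y)\}/(1-\alpha)$. Hence $x(y)-y=O(1)$ as $y\to\infty$.

Let $r_u=(x-\zeta_u)/(y-\omega_u)>0$. Differentiating the defining equation gives the equivalent identities
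$$w_\zeta(x)\,x'=r_s\,w_\omega(y),\qquad x'\prod_{u\ne s}r_u=(x/y)^\nu.\tag{S5}$$
Apply the weighted arithmetic–geometric mean inequality to the $S$ numbers $r_u$ with $u\ne s$, to $x'$, and to $1$. Give the last number weight $1-\alpha$ and the others weight one. The weights sum to $\nu$, so
$$H(y):=\sum_{u\ne s}r_u+x'+(1-\alpha)-\nu\,\frac xy\ \ge\ 0.$$

We also have
$$\frac{\omega_u-\zeta_u}{y-\omega_u}=r_u-1-\frac{x-y}{y-\omega_u},\qquad\frac{w_\omega'(y)}{w_\omega(y)}=\sum_u\frac1{y-\omega_u}-\frac\nu y.$$
Sum the first identity over $u$, and use the second together with $\nu-d=1-\alpha$. This yields
$$w_\omega(y)\sum_u\frac{\omega_u-\zeta_u}{y-\omega_u}=(r_s-1)\,w_\omega(y)+H(y)\,w_\omega(y)-\{(x-y)\,w_\omega(y)\}'.$$

Drop the nonnegative term $Hw_\omega$ and integrate over $(\bar\omega,R)$. By (S4), (S5) and $w_\omega(\bar\omega)=0$, the integral of the left side is at least
$$G(\omega)-G(\zeta)+\frac{x(R)^\alpha-R^\alpha}\alpha-\{x(R)-R\}\,w_\omega(R)+o(1).$$
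Both terms involving $x(R)$ are $O(R^{\alpha-1})$. The integral of the left side tends to $(\omega-\zeta)\cdot z(\omega)$ by (S4). This proves (S3).

**Step 2: surjectivity.** By symmetry and homogeneity, it suffices to realize arbitrary ratios $z_u/z_0=\rho_u\in(0,1]$ for $u=1,\dots,S$. Take $\zeta=(1,-b_1,\dots,-b_S)$ with $b\in[-1,M]^S$. Then
$$\frac{z_u(\zeta)}{z_0(\zeta)}=E_b\Bigl(\frac{1-t}{1+b_ut}\Bigr),$$
where $t$ has density proportional to $t^{-\alpha}\prod_v(1+b_vt)$ on $(0,1)$.

On the face $b_u=-1$ this ratio equals one. Consider the face $b_u=M$. The density for $b$ has a nondecreasing likelihood ratio relative to the density for $(-1,\dots,-1)$, and the function being averaged is decreasing. So the ratio is at most $E_{(-1,\dots,-1)}\{(1-t)/(1+Mt)\}$, which is below $\min_u\rho_u$ for large $M$.

The Poincaré–Miranda theorem (Kulpa, 1997) states that a continuous map from a cube in $\mathbb R^S$ to $\mathbb R^S$ has a zero if each component is nonnegative on one of its two corresponding faces and nonpositive on the other. Applying it to $(z_u/z_0-\rho_u)_u$ gives the required $b$.

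**Step 3: concavity.** By (4), inequality (S3) is equivalent to
$$(1-\alpha)G(\omega)\le(1-\alpha)G(\zeta)-\zeta\cdot\{z(\omega)-z(\zeta)\}.$$
If $z(\omega)=z(\zeta)$, applying this in both directions shows that $U$ is well defined. The same inequality gives $U$ a supergradient at every point of every slice, so $U$ is concave on slices. Symmetry and homogeneity follow from (3).

In particular, $U$ is finite and concave in each coordinate separately on the open orthant. Such a function is locally Lipschitz (Dacorogna, 2008, Chapter 2).

**Step 4: positivity.** If $\alpha<\alpha_S(\eta)$, Lemma 2 gives $\eta_0<\eta$ with $\alpha=\alpha_S(\eta_0)$. By (S2) and symmetry, $U$ vanishes at the $d$ permutations $v_0,\dots,v_S$ of $(1-S\eta_0,\eta_0,\dots,\eta_0)$. These vectors generate $\mathcal C_{\eta_0}$. Also $U(\mathbf 1)>0$, by (4) at $\zeta=\mathbf 1$.

Any $z\in\mathcal C_\eta$ is interior to $\mathcal C_{\eta_0}$, so $z=c\mathbf 1+\sum_sc_sv_s$ with $c>0$ and $c_s\ge0$. Rescale $\mathbf 1$ and each $v_s$ to have zeroth coordinate $z_0$. Then $z$ is a convex combination of these points within one slice, with positive weight on the multiple of $\mathbf 1$. Concavity gives $U(z)>0$. ∎

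## S3. Proof of Proposition 2

In this appendix, (3) is evaluated at $\alpha=\alpha'=\alpha_S(\eta')$, and $\Lambda=1/(S\eta')-1$. For $h\in(0,1)$, put $t_j=(1-h)^j$. For $l\ge0$, define
$$z_s^{(l)}(\zeta)=h\sum_{j\ge l}t_j^{1-\alpha}\prod_{u\ne s}(1-t_j\zeta_u),\qquad\zeta\in t_l^{-1}[-\Lambda,1]^d.$$
These positive vectors have three immediate properties.

* (a) $z^{(l)}$ is affine in each $\zeta_s$, and $z_s^{(l)}$ does not depend on $\zeta_s$.
* (b) $z^{(l)}(\zeta)=t_l^{1-\alpha}z^{(0)}(t_l\zeta)$.
* (c) If at least two coordinates of $\zeta$ equal $t_l^{-1}$, then $z^{(l)}(\zeta)=z^{(l+1)}(\zeta)$, because every term with $j=l$ vanishes.

Summing geometric series shows that, as $h\to0$,
$$z_s^{(0)}(\zeta)\to\int_0^1t^{-\alpha}\prod_{u\ne s}(1-t\zeta_u)\,dt.$$

**Step 1: the vectors lie in $\mathcal C_\eta$.** Let $I_k=\int_0^1t^{-\alpha}(1-t)^k(1+\Lambda t)^{S-k}dt$ for $0\le k\le S$. Consider a vertex of $[-\Lambda,1]^d$ with $k$ coordinates equal to one. If $k=0$ or $k=d$, all entries of $z^{(0)}$ are equal.

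Otherwise, the limit of $z^{(0)}$ has $k$ entries $I_{k-1}$ and $d-k$ smaller entries $I_k$. The ratio of its sum to its smallest entry is $d+k(I_{k-1}-I_k)/I_k$. Integration by parts gives
$$\frac{k(I_{k-1}-I_k)}{I_k}=\frac{1+\Lambda}{I_k}\int_0^1k(1-t)^{k-1}t^{1-\alpha}(1+\Lambda t)^{S-k}dt=(1+\Lambda)\Bigl\{1-\alpha+(S-k)E_k\Bigl(\frac{\Lambda t}{1+\Lambda t}\Bigr)\Bigr\},$$
where $E_k$ refers to the density proportional to the integrand of $I_k$. These densities decrease in likelihood-ratio order as $k$ increases. The ratio is therefore largest at $k=1$, where it equals $1/\eta'$ by (S2).

Since $\eta'>\eta$, all vertices map into $\mathcal C_\eta$ for small $h$. By (a), (b) and convexity of the cone, every $z^{(l)}(\zeta)$ then lies in $\mathcal C_\eta$.

**Step 2: the design.** Choose $L$ disjoint rounds and one variable of each class in each round. Make $C$ and all other intermediate variables constant. We first define a law $Q$ for the chosen variables.

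Start at $\zeta=\mathbf 1$. In round $l$, at the chosen variable of class $s$, move $\zeta_s$ to one of the points $-\Lambda/t_l$ and $1/t_l$, with the probabilities that preserve its mean. The variable records which point was chosen. If fewer than two coordinates equal $1/t_l$ at the end of the round, stop and set all later variables to zero. Let $\sigma\le L$ be the last round played.

Let $\widetilde Z_i$ equal $z^{(0)}(\mathbf 1)$ initially and $z^{(l)}(\zeta)$ during round $l$, and keep it constant after round $\sigma$. By (a) and (c), $\widetilde Z$ is a $Q$-martingale whose $s$th coordinate is unchanged by a variable of class $s$. Define
$$P(\mathbf A_K=\mathbf a^{(s)},\mathbb X=x)=Q(x)\,\widetilde Z_J^s(x)/|\widetilde Z_0|,\qquad s=0,\dots,S.$$
The martingale property shows that this is a probability law with $\mathbf A_K$ uniform on the $d$ histories. It also shows that the same formula holds for partial intermediate histories, with $\widetilde Z_i$ in place of $\widetilde Z_J$.

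After occasion $k_0$, the treatment prefix determines $\mathbf A_K$. The conditional law of a chosen class-$s$ variable, given its past and the prefix of $\mathbf a^{(s)}$, is therefore its conditional law under $Q$ multiplied by $\widetilde Z_i^s/\widetilde Z_{i-1}^s=1$. Hence $Q$ is the law of Section 2 for this design.

Step 1 gives (O1), since $g_J^s=\widetilde Z_J^s/|\widetilde Z_J|$. The intermediate variables before $A_{k_0}$ are constant, and later treatments are determined by earlier ones. So $\bar\pi_K(\mathbf a^{(s)})=1/d$, which gives (O2).

Finally, $D_J=|\widetilde Z_0|/|\widetilde Z_J|$. On $[-\Lambda,1]^d$, $|z^{(0)}|$ is largest at $-\Lambda\mathbf 1$, and $|z^{(0)}(\mathbf 1)|/|z^{(0)}(-\Lambda\mathbf 1)|\to I_S/I_0$ as $h\to0$. By (b), the second inequality in (5) holds for small $h$ with $c(\eta')=I_S/(2I_0)$.

**Step 3: the stopping probability.** Let $y=t_l\zeta\in\{-\Lambda,1\}^d$ be the rescaled state after round $l$. If the process continues, the next rescaled state $y^+$ has independent coordinates with means $(1-h)y_s$. Equivalently, each coordinate is redrawn with probability $h$ from the mean-zero law on $\{-\Lambda,1\}$.

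Put $\gamma(y)=G(y)$ if $y$ has at least two ones, and $\gamma(y)=0$ otherwise. By (S2), $\gamma=G$ also holds when $y$ has exactly one coordinate equal to one. While another coordinate equals one, (3) shows that $G$ is affine in $y_s\in[-\Lambda,1]$, with slope $z_s(y)>0$. Thus $\gamma$ is positive at every continuing state and is largest at $\mathbf 1$.

At a continuing state, redrawing only coordinate $s$ changes the mean of $\gamma$ by $-y_sz_s(y)$. Two or more redraws have probability $O(h^2)$. By (4),
$$E_Q\{\gamma(y^+)\mid y\}=\gamma(y)-h\,y\cdot z(y)+O(h^2)=(1-\alpha h)\gamma(y)+O(h^2).$$
There are finitely many continuing states, so this is at least $(1-h)^{\alpha+\varepsilon}\gamma(y)$ for small $h$. Iterating from $y=\mathbf 1$ and dividing by $\gamma(\mathbf 1)=\max\gamma$ gives the first inequality in (5). None of the restrictions on $h$ involves $L$ or $\tau$. ∎

## S4. Proofs of the main results

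### Proof of Theorem 1

Let $\beta=p-1$. By Lemma 1, $E(W_Y^p)=E_Q\{(D_J/g_J^0)^\beta\}$, so
$$E_Q(D_J^\beta)\le E(W_Y^p)\le\eta^{-\beta}E_Q(D_J^\beta).\tag{S6}$$

*Sufficiency.* Suppose $\alpha=1-1/p<\alpha_S(\eta)$, and take $U$ from Proposition 1. It is homogeneous of degree $-\beta$, and it is positive and Lipschitz on the compact set $\mathcal C_\eta\cap\{|z|=1\}$. Hence there are $c,\ell>0$, depending only on $(S,\eta,p)$, such that on $\mathcal C_\eta$
$$U(z)\ge c|z|^{-\beta},\qquad|\log U(z)-\log U(z')|\le\ell\,\|\log z-\log z'\|_1.$$

Let $V_i$ be the sum in part 4 of Lemma 1 taken through stage $i$. At a treatment stage, $U(Z_i)e^{-\ell V_i}$ cannot increase. At an intermediate stage, $V_i=V_{i-1}$, and $Z_i$ has conditional $Q$-mean $Z_{i-1}$ and stays in a slice through $Z_{i-1}$. By Jensen's inequality, $U(Z_i)e^{-\ell V_i}$ is a $Q$-supermartingale. Since $D_J\le1/|Z_J|$,
$$c\,E_Q(D_J^\beta)\le E_Q\,U(Z_J)\le(d/\delta)^{d\ell}\,U(\mathbf 1/d).$$
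This bound does not depend on $\tau$ or on the design.

*Necessity.* By monotonicity of $L^p$ norms, it suffices to treat $1-1/p=\alpha_S(\eta)$. Take the designs of Proposition 2 with $L=L(\tau)$, and put $b=(1-\alpha')\beta$. Then $b<\alpha'$, because $\alpha'>\beta/(1+\beta)$. By (5) and summation by parts,
$$E_Q(D_J^\beta)\ge c(\eta')^\beta\,\{(1-h)^{-b}-1\}\sum_{l=1}^L(1-h)^{(\alpha'+\varepsilon-b)(l-1)}.$$
Since $e^x-1\ge x$ and $1-e^{-x}\le x$, the limit of the right side as $L\to\infty$ is at least
$$c(\eta')^\beta\,\frac b{\alpha'+\varepsilon-b}.$$
As $\eta'\downarrow\eta$ and $\varepsilon\downarrow0$, both $b$ and $\alpha'+\varepsilon$ tend to $\alpha_S(\eta)>0$, while $c(\eta')=I_S/(2I_0)$ has a positive limit. The bound is therefore arbitrarily large, and (S6) completes the proof. ∎

### Proof of Corollary 1

By Lemma 2, $\eta>\eta_S^*$ is equivalent to $\alpha_S(\eta)>1/2$. If $Y$ is an independent fair coin, then $E(\Phi^2)=E(W_Y^2)/4$. Theorem 1 with $p=2$ gives necessity.

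For sufficiency, extend $Q$ by drawing $Y$ from its conditional law under $\mathbf a_Y$. Put $\mu_{J+1}=Y$ and $\Delta_i=\mu_i-\mu_{i-1}$. The terms of (1) are martingale differences in the observed-data ordering, so they are orthogonal. Using Lemma 1 and $D_i/g_i^{s(i)}=D_{i-1}/g_{i-1}^{s(i)}\le D_{i-1}/\eta$, we obtain
$$E(\Phi^2)\le\frac14+\frac1\eta\sum_{i=1}^{J+1}E_Q(D_{i-1}\Delta_i^2).$$

Let $D_j^*=\max_{i\le j}D_i$ and $D_{-1}^*=0$. Since $E_Q(\sum_{i>j}\Delta_i^2\mid\mathcal F_j)=\operatorname{Var}_Q(Y\mid\mathcal F_j)\le1/4$, the last sum is at most
$$\sum_{j=0}^JE_Q\Bigl\{(D_j^*-D_{j-1}^*)\sum_{i>j}\Delta_i^2\Bigr\}\le\frac14E_Q(D_J^*)=\frac14E(D_JD_J^*)\le\frac12E(D_J^2).$$
The final step uses the Cauchy–Schwarz and Doob inequalities. By (S6),
$$E(\Phi^2)\le\frac14+\frac{E(W_Y^2)}{2\eta},$$
and Theorem 1 applies. For $S=2$, the equation $\kappa_2(1/2;\eta)=0$ reads $96\eta^2-16\eta-1=0$. ∎

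### Proof of Theorem 2

*Part 1.* Let $p=1/(1-\alpha)\in(1,2]$ and $T=n^{1/p}$. Theorem 1 gives $E(W_Y^p)\le M$ for a uniform constant $M$. Since $\psi=E(W_YY)$, the absolute bias of the truncated estimator is at most $E\{W_Y\mathbb I(W_Y>T)\}\le MT^{1-p}=Mn^{-\alpha}$. Its variance is at most $MT^{2-p}/n=Mn^{-2\alpha}$.

*Part 2.* By continuity of $\alpha_S$, choose $\eta'>\eta$ and $\varepsilon>0$ with $\alpha'+\varepsilon\le\alpha$. Take $h$ from Proposition 2, and let $L$ be the least integer with $(1-h)^L\le1/n$. Then $L\le c'\log n$. For the resulting design and the event $\mathcal E=\{\sigma=L\}$, (5) gives
$$Q(\mathcal E)\ge n^{-\alpha},\qquad Q(\mathcal E)/P(\mathcal E)\ge c(\eta')\,n^{1-\alpha}.$$

Compare the outcome law $Y=0$ with the law under which $Y$ is conditionally Bernoulli with mean $\theta\,\mathbb I(\mathcal E)$, where $\theta=\min[1,1/\{2nP(\mathcal E)\}]$. The targets differ by $\theta Q(\mathcal E)$. The total variation distance between the two sample laws is at most $n\theta P(\mathcal E)\le1/2$. The two risks of any estimator therefore sum to at least $\theta Q(\mathcal E)/2$, and
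$$\mathcal R_n(\tau)\ge\frac14\min\Bigl\{Q(\mathcal E),\frac{Q(\mathcal E)}{2nP(\mathcal E)}\Bigr\}\ge cn^{-\alpha}.$$

For the last assertion, independent Bernoulli outcomes reduce the problem to estimating a Bernoulli mean, so $\mathcal R_n(\tau)\ge cn^{-1/2}$ for every $\tau$. For each $S$ there are maps with arbitrarily large $L(\tau)$. Combining these facts with parts 1 and 2 gives the stated exponent. ∎
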